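# A Short Proof of Bilevel–Minimax Equivalence via Tangential Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilevel problem with a strongly convex inner objective can be replaced by a minimax problem with a large penalty $\alpha$. The main equivalence theorem of Wang, Pan, Pi and Zhang says that this changes values and gradients by $\mathcal O(1/\alpha)$, while the Hessian stays bounded independently of $\alpha$. Earlier proofs treat the gradient and the Hessian separately, and the Hessian requires a sensitivity estimate for the difference of two minimizers. We show that this estimate is unnecessary: the term it controls vanishes exactly along the tangent of the inner solution map. Both derivative bounds then follow from one inequality. The proof is self-contained, uses the original hypotheses, and gives explicit constants of sharp order.

## 1 Introduction

Bilevel optimization describes tasks, such as hyperparameter tuning and data reweighting, in which a decision is judged by the outcome of a training problem. For $L_1,L_2:\mathbb R^d\times\mathbb R^p\to\mathbb R$, with a unique inner minimizer for each $\lambda$, the problem is

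$$
\min_{\lambda\in\Lambda}\ \mathcal L(\lambda)=L_1(u^*(\lambda),\lambda),
\qquad u^*(\lambda)=\arg\min_u L_2(u,\lambda). \tag{1}
$$

Wang et al. (2023) study a minimax reformulation that can be solved with gradients alone. Eliminating its auxiliary variables leaves a surrogate $\Gamma^\alpha$ for $\mathcal L$. All their convergence guarantees rest on their Theorem 2, which we take as their main theorem. It makes three assertions:

1. The values of $\Gamma^\alpha$ and $\mathcal L$ differ by $\mathcal O(1/\alpha)$.
2. Their gradients differ by $\mathcal O(1/\alpha)$.
3. The Hessian of $\Gamma^\alpha$ is bounded uniformly in $\alpha$.

The last two carry the difficulty, because the derivatives of $\Gamma^\alpha$ are differences of terms of size $\alpha$. We handle both with one idea:

> *Keep the zero block of the envelope formula, and multiply by the tangent of the inner solution map.*

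**Related work.** Ghadimi and Wang (2018) established the smoothness of $\mathcal L$, and Shen and Chen (2023) related solutions of penalized problems to those of (1). The gradient bound is due to Kwon et al. (2023, Lemma 3.1). The Hessian bound is due to Chen, Ma and Zhang (2025, Lemma 4.1), who derive it by comparing the Jacobians of the penalized and unpenalized minimizers. Wang et al. follow this route and quote the comparison without proof.

Later work interprets the penalty as a finite difference (Chen, Li, Chayti and Zhang, 2025) and allows inner constraints (Jiang et al., 2025). The shortest earlier proof of all three assertions that we know is by Zhou and Niu (2026, Appendices A.1–A.2). It analyzes the rescaled displacement between the two minimizers. We compare with it in Section 2.

Our argument has two antecedents. The block calculation for the gradient bound, due to Kwon et al. and reproduced by Wang et al., implicitly contains multiplication by the tangent map. Our gradient step is a compressed form of that calculation. Also, the Hessian of a partial minimum is a Schur complement (see, e.g., Poon and Peyré, 2021), and our Hessian identity is an exact version of the classical perturbation formula for Schur complements (Stewart, 1995). We claim no novelty for this matrix algebra, only for its use to shorten the proof.

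### 1.1 Contributions

- We prove the main theorem in full from one cancellation and one inequality. Appendix B contains the entire proof, which uses only strong convexity, the implicit function theorem and elementary calculus.
- We give explicit constants, and an example showing that the three orders are attained.
- For completeness, we give compact derivations of the equivalence of optimal values and of the convergence rates. These use standard arguments, and the rates are known.

## 2 Problem and Proposed Method

The reformulation of Wang et al. is

$$
\min_{\omega,\ \lambda\in\Lambda}\ \max_u\ L^\alpha(u,\omega,\lambda)
:=L_1(\omega,\lambda)+\alpha\big(L_2(\omega,\lambda)-L_2(u,\lambda)\big). \tag{2}
$$

Their first result compares optimal values without assuming differentiability.

**Theorem 1.** *Let $\alpha>0$, let $\lambda^*$ solve (1) with value $L_1^*$, and let $(\hat u,\hat\omega,\hat\lambda)$ solve (2). Put $g=L_2(\hat\omega,\hat\lambda)-L_2(\hat u,\hat\lambda)$. Suppose that $L_1\ge0$ is $\hat L_1$-Lipschitz in $\omega$, and that $\|\hat\omega-\hat u\|^r\le M|g|$ for some $M,r>0$. Then*

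$$
0\le g\le \frac{L_1^*}{\alpha},
\qquad
L_1^*-\hat L_1\Big(\frac{ML_1^*}{\alpha}\Big)^{1/r}\le L_1(\hat\omega,\hat\lambda)\le L_1^*.
$$

For the main theorem, define

$$
\Phi^\alpha(\omega,\lambda)=\max_uL^\alpha(u,\omega,\lambda),\qquad
\Gamma^\alpha(\lambda)=\min_\omega\Phi^\alpha(\omega,\lambda),\qquad
\omega^*_\alpha(\lambda)=\arg\min_\omega\Phi^\alpha(\omega,\lambda).
$$

**Assumption 1.**

1. $L_1$ is $C^2$ and $\ell_{10}$-Lipschitz, and its gradient is $\ell_{11}$-Lipschitz.
2. $L_2$ is $\mu_2$-strongly convex in its first argument, its gradient is $\ell_{21}$-Lipschitz, and its Hessian is $\ell_{22}$-Lipschitz.

We write $\ell=\max\{\ell_{10},\ell_{11},\ell_{21},\ell_{22}\}$ and $\kappa=\ell/\mu_2\ge1$. Matrix norms are operator norms.

**Theorem 2 (Main theorem).** *Let Assumption 1 hold and let $\alpha>2\ell_{11}/\mu_2$. Then $\mathcal L$ is $C^1$, $\Gamma^\alpha$ is $C^2$, and for every $\lambda$,*

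$$
0\le\mathcal L(\lambda)-\Gamma^\alpha(\lambda)\le \ell\kappa/\alpha, \tag{3a}
$$

$$
\|\nabla\mathcal L(\lambda)-\nabla\Gamma^\alpha(\lambda)\|\le 4\ell\kappa^3/\alpha, \tag{3b}
$$

$$
\|\nabla^2\Gamma^\alpha(\lambda)\|\le \ell_\Gamma:=16\,\ell\kappa^3. \tag{3c}
$$

Wang et al. state the orders $\kappa^2/\alpha$, $\kappa^3/\alpha$ and $\kappa^3$, with the scale factor $\ell$ absorbed in $\mathcal O(\cdot)$. Theorem 2 therefore contains their statement. The better order in (3a) is known; see, e.g., Zhou and Niu (2026, Lemma 2.1).

To describe the method, let $x=(u^*(\lambda),\lambda)$ and $y=(\omega_\alpha^*(\lambda),\lambda)$, and let $J$ and $J_\alpha$ be their Jacobians in $\lambda$. Let $R$ be $\nabla L_1+\alpha\nabla L_2$ minus the linearization of $\alpha\nabla L_2$ at $x$. We show that

$$
\nabla\mathcal L=J^\top R(x),\qquad
\nabla\Gamma^\alpha=J^\top R(y),\qquad
\nabla^2\Gamma^\alpha=J^\top DR(y)\,J_\alpha .
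$$

Between $x$ and $y$, the derivative $DR$ is bounded independently of $\alpha$. This gives (3b) and (3c) together.

**Discussion of existing proofs.** The proofs below all start from the distance between the minimizers, a Lipschitz bound for minimizers, and the envelope formula. They differ in the work that remains.

| Proof | Remaining work for (3b) | Remaining work for (3c) |
|---|---|---|
| Chen–Ma–Zhang; Wang et al. | Substitute two Taylor expansions into the inverse-Hessian formula for $\nabla\mathcal L$. | Prove $\lVert J_\alpha-J\rVert=\mathcal O(\kappa^3/\alpha)$, then bound the Hessian term by term. |
| Zhou–Niu | Show that $v=\alpha(\omega_\alpha^*-u^*)$ nearly solves a linear system, invert it, and compare with the same formula. | Extend $v$ to an implicit function of $(u,\lambda)$, prove Lipschitz bounds for two auxiliary fields, deduce one for $v$, and compose. |
| This paper | Cancel, and bound $DR$. | Reuse the same cancellation and bound. |

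The derivative of $v$ is the upper block of $\alpha(J_\alpha-J)$, so both earlier routes establish the same sensitivity estimate. Our proof never estimates $J_\alpha-J$. It uses only the fact that the lower block of this matrix is $I-I=0$.

### 2.1 Stochastic Extension

Let $\widehat\nabla L^\alpha$ denote a gradient computed from a fresh minibatch. We recall the method of Wang et al., writing the update of $u$ as an ascent step, as in their analysis.

**Algorithm 1 (MinimaxOPT).** Start from $(u_0,\omega_0,\lambda_0)$. For stages $i=0,\dots,N$, use penalty $\alpha_i$ and batch size $B_i$, and repeat the following $K_i$ times.

1. With $\lambda$ fixed, take $T_i$ steps of $u\leftarrow u+\eta_i^u\widehat\nabla_uL^{\alpha_i}$ and $\omega\leftarrow\omega-\eta_i^\omega\widehat\nabla_\omega L^{\alpha_i}$.
2. Set $\lambda\leftarrow\lambda-\eta^\lambda\widehat\nabla_\lambda L^{\alpha_i}$.

We write $\lambda_k^i$ for the value of $\lambda$ after $k$ repetitions in stage $i$.

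## 3 Preliminaries and Theoretical Analysis

This section records consequences of Theorem 2 and plays no part in its proof. We take $\Lambda=\mathbb R^p$ and assume $\Delta:=\mathcal L(\lambda_0)-\inf\mathcal L<\infty$.

**Assumption 2.** Samples are independent. The sampled gradients of $L_1$ and $L_2$ are unbiased, with variances at most $\sigma_1^2$ and $\sigma_2^2$.

Given penalties $2\ell_{11}/\mu_2<\alpha_0\le\dots\le\alpha_N$ and tolerances $\zeta_0\ge\dots\ge\zeta_N>0$, set

$$
\eta^\lambda=\frac1{\ell_\Gamma},\qquad
\eta_i^u=\frac{2}{\alpha_i(\mu_2+\ell_{21})},\qquad
\eta_i^\omega=\frac{4}{\alpha_i(\mu_2+3\ell_{21})},
$$

$$
B_i=1+\Big\lfloor\frac{\kappa(\sigma_1+2\alpha_i\sigma_2)^2}{\zeta_i^2}\Big\rfloor,\qquad
T_i=\Big\lceil\frac{3\kappa}{2}\log\Big(1+\frac{\alpha_i\ell_{21}\rho}{\zeta_i}\Big)\Big\rceil,
$$

where

$$
\rho=\|u_0-u^*(\lambda_0)\|+\|\omega_0-u^*(\lambda_0)\|
+\frac{3\zeta_0}{\alpha_0\ell_{21}}+\frac{2\kappa}{\alpha_0}
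+\frac{\kappa(2\ell\kappa+9\zeta_0)}{\ell_\Gamma}.
$$

The step sizes are those of Wang et al. The choices of $B_i$ and $T_i$ have the same form as theirs, with different constants.

**Proposition 1.** *Under Assumptions 1 and 2, these choices give*

$$
\sum_{i=0}^N\sum_{k=0}^{K_i-1}\mathbb E\|\nabla\Gamma^{\alpha_i}(\lambda_k^i)\|^2
\le 2\ell_\Gamma\Big(\Delta+\sum_{i=0}^N\frac{\ell\kappa}{\alpha_i}\Big)+81\sum_{i=0}^NK_i\zeta_i^2. \tag{4}
$$

In the next two theorems, the hypotheses of Proposition 1 hold and $0<\epsilon<\frac12\min\{1,\ell\}$. We treat $\ell$, $\sigma_1$, $\sigma_2$ and the initial distances as constants.

### 3.1 One-stage Gradient Descent Ascent

**Theorem 3.** *Take $N=0$, $\alpha_0=\ell\kappa^3/\epsilon$, $\zeta_0=\epsilon$ and $K_0=\lceil2\ell_\Gamma(\Delta+\epsilon)/\epsilon^2\rceil$. Then the averages over $k<K_0$ of $\mathbb E\|\nabla\Gamma^{\alpha_0}(\lambda_k^0)\|^2$ and of $\mathbb E\|\nabla\mathcal L(\lambda_k^0)\|^2$ are at most $(14\epsilon)^2$.*

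*If (1) has a solution, then $K_0=\mathcal O(\kappa^4\epsilon^{-2})$. The number of sampled gradients is then $\mathcal O(\kappa^{12}\epsilon^{-6}\log(\kappa/\epsilon))$, and it is $\mathcal O(\kappa^6\epsilon^{-4}\log(\kappa/\epsilon))$ when $\sigma_2=0$.*

### 3.2 Multi-stage Gradient Descent Ascent

**Theorem 4.** *Fix the problem, $\tau>1$ and $\alpha_0>2\ell_{11}/\mu_2$. Take $\alpha_i=\alpha_0\tau^i$, $K_i=\lceil\tau^{2i}\rceil$, $\zeta_i=\epsilon$ and $N=\lceil\log_\tau(1/\epsilon)\rceil$. Then*

$$
\frac1{K_N}\sum_{k<K_N}\mathbb E\|\nabla\mathcal L(\lambda_k^N)\|^2=\mathcal O(\epsilon^2).
$$

*The run uses $\mathcal O(\epsilon^{-2})$ updates of $\lambda$ and $\mathcal O(\epsilon^{-6}\log(1/\epsilon))$ sampled gradients.*

**Remark 1.** Theorem 4 has the oracle complexity stated by Wang et al., but it is not their exact multi-stage statement. They take $\zeta_i=\tau^{-i}$. Then $\sum_iK_i\zeta_i^2$, which also occurs in their estimate, has order $N$, and (4) gives only $\mathcal O(\epsilon^2\log(1/\epsilon))$. Our count of inner steps is also larger than their stated $\mathcal O(\epsilon^{-2})$ by a factor $\log(1/\epsilon)$.

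## 4 Conclusion

The gradient accuracy and the uniform smoothness of the minimax surrogate have a common cause. With respect to the Hessian of $L_2$, the tangent of the inner solution map is orthogonal to every direction that keeps $\lambda$ fixed. Using this fact before taking norms reduces both properties to one bound and removes the sensitivity analysis from the proof.

## Appendix A. Proof of Theorem 1

This is the argument of Wang et al., written as one chain. The maximizer $\hat u$ equals $u^*(\hat\lambda)$, so $g\ge0$. The pair $(\hat\omega,\hat\lambda)$ minimizes $\Phi^\alpha$, and $\Phi^\alpha(u^*(\lambda^*),\lambda^*)=L_1^*$. Hence

$$
L_1(\hat\omega,\hat\lambda)+\alpha g\ \le\ L_1^*\ \le\ L_1(\hat u,\hat\lambda)\ \le\ L_1(\hat\omega,\hat\lambda)+\hat L_1(Mg)^{1/r}.
$$

The first inequality gives $g\le L_1^*/\alpha$ and $L_1(\hat\omega,\hat\lambda)\le L_1^*$. The other two then give the lower bound. ∎

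## Appendix B. Proof of Theorem 2

We split vectors and matrices into an upper block of $d$ rows and a lower block of $p$ rows.

**Setup.** Put $h=L_1+\alpha L_2$. Since $\ell_{11}<\alpha\mu_2/2\le\alpha\ell_{21}/2$,

$$
\nabla^2_{\omega\omega}h\succeq\tfrac12\alpha\mu_2I,\qquad \|\nabla^2h\|\le\tfrac32\alpha\ell_{21}. \tag{5}
$$

The points $x=(u^*(\lambda),\lambda)$ and $y=(\omega_\alpha^*(\lambda),\lambda)$ are therefore determined by

$$
\nabla_\omega L_2(x)=0,\qquad\nabla_\omega h(y)=0. \tag{6}
$$

By the implicit function theorem they are $C^1$ in $\lambda$, and hence so is $\mathcal L=L_1(x)$. Their Jacobians $J$ and $J_\alpha$ have lower block $I$. The upper blocks are $-(\nabla^2_{\omega\omega}L_2)^{-1}\nabla^2_{\omega\lambda}L_2$ at $x$ and $-(\nabla^2_{\omega\omega}h)^{-1}\nabla^2_{\omega\lambda}h$ at $y$, of norms at most $\kappa$ and $3\kappa$.

Strong convexity and (6) give $\mu_2\|y-x\|\le\|\nabla_\omega L_2(y)\|=\|\nabla_\omega L_1(y)\|/\alpha\le\ell/\alpha$. Thus

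$$
\|J\|\le2\kappa,\qquad\|J_\alpha\|\le4\kappa,\qquad\|y-x\|\le\kappa/\alpha. \tag{7}
$$

**Values.** We have $\Gamma^\alpha=h(y)-\alpha L_2(x)$. From $L_2(x)\le L_2(y)$ and $h(y)\le h(x)$ we get $L_1(y)\le\Gamma^\alpha\le L_1(x)=\mathcal L$. With (7), this proves (3a).

**Cancellation.** The chain rule and (6) give the envelope formula, which we write with its zero block:

$$
\begin{pmatrix}0\\ \nabla\Gamma^\alpha\end{pmatrix}=\nabla h(y)-\alpha\nabla L_2(x). \tag{8}
$$

The right side is $C^1$ in $\lambda$, so $\Gamma^\alpha$ is $C^2$. Now fix $\lambda$, and define

$$
H=\nabla^2L_2(x),\qquad R(z)=\nabla h(z)-\alpha\nabla L_2(x)-\alpha H(z-x).
$$

At this $\lambda$, equation (8) and its derivative $\nabla^2h(y)J_\alpha-\alpha HJ$ read

$$
\begin{pmatrix}0\\ \nabla\Gamma^\alpha\end{pmatrix}=R(y)+\alpha H(y-x),
\qquad
\begin{pmatrix}0\\ \nabla^2\Gamma^\alpha\end{pmatrix}=DR(y)J_\alpha+\alpha H(J_\alpha-J). \tag{9}
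$$

The upper block of $HJ$ is zero, being the derivative of $\nabla_\omega L_2(x)=0$. The lower blocks of $y-x$ and $J_\alpha-J$ are zero. Since $J^\top H=(HJ)^\top$, multiplication by $J^\top$ removes the last term of both equations in (9). As $J$ has lower block $I$, we obtain

$$
\nabla\Gamma^\alpha=J^\top R(y),\qquad \nabla^2\Gamma^\alpha=J^\top DR(y)J_\alpha .
$$

The chain rule also gives $\nabla\mathcal L=J^\top\nabla L_1(x)=J^\top R(x)$.

**The estimate.** For $z$ on the segment from $x$ to $y$,

$$
\|DR(z)\|=\big\|\nabla^2L_1(z)+\alpha\big(\nabla^2L_2(z)-\nabla^2L_2(x)\big)\big\|
\le\ell_{11}+\alpha\ell_{22}\|y-x\|\le2\ell\kappa .
$$

By (7) and the mean value inequality,

$$
\|\nabla\Gamma^\alpha-\nabla\mathcal L\|\le2\kappa\cdot2\ell\kappa\cdot\frac\kappa\alpha,
\qquad
\|\nabla^2\Gamma^\alpha\|\le2\kappa\cdot2\ell\kappa\cdot4\kappa .
$$

These are (3b) and (3c). ∎

**Remark 2.** Zhou and Niu assume only that $L_1$ is Lipschitz in $\omega$ and has a Lipschitz gradient. The same cancellation covers this case, with (3c) read as a Lipschitz bound on $\nabla\Gamma^\alpha$.

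Indeed, $y$ is still $4\kappa$-Lipschitz by strong convexity, and (8) follows by expanding $h$ to first order at $y$. The map $R$ is $(\ell_{11}+\alpha\ell_{22}s)$-Lipschitz on the ball of radius $s$ about $x$, so (3a) and (3b) follow as before. Keeping $J$ and $R$ fixed and multiplying (8) at a nearby $\lambda'$ by $J^\top$ gives

$$
\nabla\Gamma^\alpha(\lambda')=J^\top R(y(\lambda'))+\mathcal O(\|\lambda'-\lambda\|^2).
$$

The error comes from the Taylor remainder of $\alpha\nabla L_2$ between $x$ and $x(\lambda')$. So $\nabla\Gamma^\alpha$ has pointwise Lipschitz constant at most $\ell_\Gamma$ everywhere, and is therefore $\ell_\Gamma$-Lipschitz.

### B.1 An Example of Sharpness

**Example 1.** Let $d=p=1$ and $0<\mu\le1/3$. Choose $\varphi$ with $\varphi'(0)=0$ and $\varphi''(\omega)=\mu(2+\sin(\omega/\mu))$, and set

$$
L_1=\omega,\qquad L_2=\varphi(\omega)-\lambda\omega .
$$

Assumption 1 holds with $\mu_2=\mu$, $\ell=2$ and $\kappa=2/\mu$. Let $\psi=(\varphi')^{-1}$. Since $\min_\omega L_2$ has derivative $-\psi(\lambda)$,

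$$
\mathcal L(\lambda)=\psi(\lambda),\qquad\Gamma^\alpha(\lambda)=\alpha\int_{\lambda-1/\alpha}^{\lambda}\psi(s)\,ds .
$$

Here $\psi'(0)=\kappa/4$ and $\psi''(0)=-\kappa^3/64$. At $\lambda=0$, as $\alpha\to\infty$,

$$
\alpha(\mathcal L-\Gamma^\alpha)\to\frac\kappa8,\qquad
\alpha|\nabla\mathcal L-\nabla\Gamma^\alpha|\to\frac{\kappa^3}{128},\qquad
|\nabla^2\Gamma^\alpha|\to\frac{\kappa^3}{64}.
$$

So none of the orders in Theorem 2 can be improved.

## Appendix C. Proofs of the Results in Section 3

**Proof of Proposition 1.** Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We drop the stage index when it is fixed.

*Inner loop.* Suppose $aI\preceq\nabla^2f\preceq bI$ with $a>0$, and let $\eta=2/(a+b)$. The map $w\mapsto w-\eta\nabla f(w)$ fixes the minimizer $w^*$ and is a contraction with factor $q=(b-a)/(b+a)$. With conditionally centered gradient noise of variance at most $\nu$,

$$
\mathbb E\|w_{t+1}-w^*\|^2\le q^2\,\mathbb E\|w_t-w^*\|^2+\eta^2\nu .
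$$

Since $\eta^2/(1-q^2)=1/(ab)$, it follows that

$$
\|w_T-w^*\|_{L^2}\le q^T\|w_0-w^*\|_{L^2}+\sqrt{\nu/(ab)} .
$$

Conditionally on the past, the updates of $u$ and $\omega$ have this form. For $u$ we have $(a,b)=(\alpha\mu_2,\alpha\ell_{21})$, and for $\omega$ we have $(a,b)=(\alpha\mu_2/2,\,3\alpha\ell_{21}/2)$ by (5). In both cases $q\le e^{-2/(3\kappa)}$ and $ab\ge3\alpha^2\ell_{21}^2/(4\kappa)$. Each block of $\widehat\nabla L^\alpha$ has variance at most $(\sigma_1+2\alpha\sigma_2)^2/B\le\zeta^2/\kappa$.

Consequently, if $u$ and $\omega$ start within $L^2$-distance $\rho$ of $u^*(\lambda)$ and $\omega_\alpha^*(\lambda)$, they end within $3\zeta/(\alpha\ell_{21})$. The Lipschitz constants of $\nabla_\lambda L^\alpha$ in $u$ and in $\omega$ sum to at most $\frac52\alpha\ell_{21}$. By (8), the outer direction $G=\widehat\nabla_\lambda L^\alpha$ then satisfies

$$
\|G-\nabla\Gamma^\alpha(\lambda)\|_{L^2}\le\tfrac{15}2\zeta+\zeta\le9\zeta. \tag{10}
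$$

*Warm starts.* By (7), the starting condition holds at the first iteration. Suppose it holds at some iteration. Equations (7) and (8) give $\|\nabla\Gamma^\alpha\|\le\ell_{10}+\ell_{21}\kappa\le2\ell\kappa$. By (10), $\lambda$ then moves by at most $(2\ell\kappa+9\zeta_0)/\ell_\Gamma$ in $L^2$.

The map $u^*$ is $\kappa$-Lipschitz, and every $\omega^*_{\alpha_i}$ lies within $\kappa/\alpha_0$ of it. So the next starting distances are at most the sum of the last three terms of $\rho$, even when the stage changes. By induction, (10) holds at every iteration.

*Descent.* By (3c), the update $\lambda^+=\lambda-G/\ell_\Gamma$ satisfies

$$
\|\nabla\Gamma^\alpha(\lambda)\|^2\le2\ell_\Gamma\big(\Gamma^\alpha(\lambda)-\Gamma^\alpha(\lambda^+)\big)+\|G-\nabla\Gamma^\alpha(\lambda)\|^2 .
$$

By (3a), the differences of $\Gamma^{\alpha_i}$ over stage $i$ sum to at most $\mathcal L(\lambda_0^i)-\mathcal L(\lambda_{K_i}^i)+\ell\kappa/\alpha_i$. Summing over stages, taking expectations and applying (10) gives (4). ∎

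**Proof of Theorem 3.** Since $\ell\kappa/\alpha_0\le\epsilon$, inequality (4) bounds the first average by $82\epsilon^2$. By (3b), the second is at most $2\cdot82\epsilon^2+2(4\epsilon)^2=(14\epsilon)^2$.

From $\|\nabla\mathcal L\|=\|J^\top\nabla L_1(x)\|\le2\ell\kappa$ we get $\Delta\le2\ell\kappa\|\lambda_0-\lambda^*\|$, so $K_0=\mathcal O(\kappa^4\epsilon^{-2})$. Also $\rho=\mathcal O(1)$, so $T_0=\mathcal O(\kappa\log(\kappa/\epsilon))$. The batch size is $\mathcal O(\kappa^7\epsilon^{-4})$ in general and $\mathcal O(\kappa\epsilon^{-2})$ when $\sigma_2=0$. The run uses at most $3B_0K_0(T_0+1)$ sampled gradients. ∎

**Proof of Theorem 4.** Geometric summation gives $\sum_i1/\alpha_i=\mathcal O(1)$ and $\sum_iK_i=\mathcal O(\epsilon^{-2})$, so the right side of (4) is $\mathcal O(1)$. Keep only the last stage on the left, divide by $K_N\ge\epsilon^{-2}$, and apply (3b) with $\alpha_N\ge\alpha_0/\epsilon$. This proves the stationarity bound. The oracle count follows from $B_i=\mathcal O(\epsilon^{-4})$ and $T_i=\mathcal O(\log(1/\epsilon))$. ∎
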